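# Sharp storage bounds for low precision preconditioners in LOBPCG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner, Ma and Shao precondition LOBPCG with a Cholesky factor of unit roundoff $u$, and justify this for condition numbers $\kappa$ up to order $1/(n^2u)$. We determine, with sharp constants, what a fixed positive definite preconditioner can achieve when it is stored with $b=\log_2(1/u)$ bits per entry. We consider dense real matrices and single-vector LOBPCG, started near the eigenvector and run in exact arithmetic. As $n,b\to\infty$, their criterion for preconditioned inverse iteration can be met up to $\kappa=u^{-4+o(1)}$ and no further. If $\kappa=u^{-t}$ with $t$ large, $e^{2\sqrt t}\le n\le1/u$ and $\lambda_2\ge2\lambda_1$, then the optimal worst-case number of LOBPCG steps for halving the error is $e^{\sqrt t}$, up to a power of $t$. If the eigenvalue gaps $\lambda_i-\lambda_1$ follow a smooth profile $\kappa^{h(i/n)}$, then halving the error in $k$ steps costs asymptotically $(\int_0^1h'^{1/3})^3\log_2\kappa/\ln^2k$ bits per entry, provided that this quantity and $k$ tend to infinity and $n\ge k\ln^3k$. A mixed precision triangular factor attains the LOBPCG bounds with $O(\log n)$ additional bits per entry.

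**Keywords:** Symmetric eigenvalue problem, LOBPCG algorithm, low precision preconditioner, lower bound

**MSC Classification:** 65F15, 65F08, 65Y20

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$ and condition number at most $\kappa$. This work asks how many bits a preconditioner $T$ needs for the computation of $\lambda_1$ and its eigenvector.

Preconditioned inverse iteration (PINVIT) takes the steps
$$x_{i+1}=x_i-T(Ax_i-\rho(x_i)x_i),$$
where $\rho$ is the Rayleigh quotient. Its convergence theory [3] requires
$$\|I-A^{1/2}TA^{1/2}\|_2\le\gamma<1.\tag{1}$$
The locally optimal block preconditioned conjugate gradient (LOBPCG) method [2] accelerates PINVIT by a Rayleigh–Ritz step.

Kressner, Ma and Shao [1] obtain $T$ from a Cholesky factorization with unit roundoff $u$. Their Lemma 3 gives (1) when $4n(3n+1)\kappa u<1/2$, which amounts to about $\log_2\kappa+2\log_2n$ bits per entry. Such preconditioners are analyzed further in [4, 5], and factorizations with adaptive precision appear in [6, 7]. It is also common to store a preconditioner in low precision and apply it in high precision [8], and this is the situation modeled here. The quantized preconditioners of [9] likewise use $O(\log(n\kappa))$ bits per entry.

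Clustered spectra are known to speed up conjugate gradients [10, 11] and related gradient methods [12]. The closest earlier lower bound is due to Musco, Musco and Sidford [13]. They show that a residual polynomial which is small on tiny intervals around a multiscale spectrum can need degree $\kappa^{\Omega(1)}$. Their spectrum is fixed in advance, whereas a preconditioner may reshape the spectrum.

In this work, we allow any encoding of a fixed positive definite $T$ and find the leading constants in the cost $b$, measured in bits per entry. Arithmetic is exact, and the work of computing $T$ is not counted.

- For fixed $\gamma\ge1/2$ and large $n$ and $\kappa$, condition (1) costs $(\frac14+o(1))\log_2\kappa$ bits (Theorem 3).
- Suppose that $\lambda_2\ge2\lambda_1$ and that single-vector LOBPCG must halve the error within $k$ steps from all starts near the eigenvector. For large $k$ and $n\ge k\ln^3k$, this costs $(1+o(1))\log_2\kappa/\ln^2k$ bits whenever that quantity is large (Theorem 12). The error terms are small enough to determine the optimal $k$ up to a power of $\ln k$ when $e^{2\sqrt t}\le n\le2^b$, where $t=b^{-1}\log_2\kappa$ (Corollary 13).
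- In the asymptotic regime of Theorem 12, a prescribed smooth spectral profile $h$ multiplies the cost by $(\int h'^{1/3})^3$ (Theorem 14).

The upper bounds for LOBPCG come from preconditioners that create many very narrow clusters. The lower bounds price the clustering of eigenvalues by a logarithmic energy, an idea taken from large deviation theory for random matrices [14].

Section 2 sets up the model. Section 3 constructs the preconditioners, and Section 4 proves the lower bound for LOBPCG. Section 5 combines the two.

## 2 LOBPCG algorithm and storage formats

Throughout, $n\ge2$, $N=n(n+1)/2$, $L=\ln\kappa$ and $q=\ln k$. The letter $C$ denotes constants, which are absolute unless stated otherwise.

### 2.1 Local convergence

Single-vector LOBPCG chooses $x_{i+1}$ to minimize $\rho$ on
$$\operatorname{span}\{x_i,\ x_{i-1},\ T(Ax_i-\rho(x_i)x_i)\},\qquad x_{-1}=x_0.$$
The second stage of [1, Algorithm 3] starts afresh from an accurate guess. Accordingly, we measure progress by
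$$\omega_k(A,T)=\limsup_{\rho(x_0)\downarrow\lambda_1}\Bigl(\frac{\rho(x_k)-\lambda_1}{\rho(x_0)-\lambda_1}\Bigr)^{1/2}.$$
The next lemma is the familiar link to preconditioned conjugate gradients (PCG) [2], for a fixed number of steps.

**Lemma 1.** *We have $\omega_k(A,T)=\min_p\max_\mu|p(\mu)|$, where $\deg p\le k$, $p(0)=1$, and $\mu$ runs over the nonzero eigenvalues of $T(A-\lambda_1I)$.*

*Proof.* Let $x_*$ be a unit eigenvector for $\lambda_1$, and put $P=I-x_*x_*^\top$ and $B=A-\lambda_1I$. By compactness it suffices to consider starts $x_*+\epsilon y_0$ with $y_0\perp x_*$, $y_0^\top By_0=1$, $\epsilon\to0$ and $y_0\to e_0$.

Scale the iterates as $x_i=x_*+\epsilon y_i$ with $y_i\perp x_*$. The $y_i$ stay bounded because $\rho(x_i)$ is nonincreasing. The vector $y_{i+1}$ minimizes $y^\top By/(1+\epsilon^2\|y\|^2)$ over
$$y_i+\operatorname{span}\{y_i-y_{i-1},\ PTBy_i+O(\epsilon)\}.$$
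For $\epsilon=0$, this recursion generates the errors $e_i$ of PCG for $B$ on $x_*^\perp$ with preconditioner $PTP$.

If $i\ge1$ and $e_i\ne0$, the two limiting directions are independent: the first is nonzero and $B$-orthogonal to $e_i$, and the second is not $B$-orthogonal to $e_i$. Hence $y_i\to e_i$ by induction. After some $e_i$ vanishes, the same follows from monotonicity. The ratio in the definition of $\omega_k$ thus tends to $e_k^\top Be_k$. By Greenbaum's theorem [15], the worst-case relative energy norm error of $k$ PCG steps equals the stated minimax value. ∎

A *format* is a finite set $\mathcal T$ of positive definite $n\times n$ matrices. Its *cost* is $b=N^{-1}\log_2|\mathcal T|$. For example, the matrices $(GG^\top)^{-1}$ with $G$ triangular and stored in $b$-bit words form a format of cost at most $b$.

For a class $\mathcal A$ of matrices, let $b_k(\mathcal A)$ be the least cost of a format that contains, for every $A\in\mathcal A$, some $T$ with $\omega_k(A,T)\le1/2$.

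### 2.2 Volumes

Let $s(X)$ be the vector of logarithms of the eigenvalues of $X$, in nondecreasing order. The sets
$$\mathcal B(X,r)=\{Y:e^{-r}X\preceq Y\preceq e^rX\}$$
are the balls of a metric on positive definite matrices. If $Y\in\mathcal B(X,r)$, then $\|s(TY)-s(TX)\|_\infty\le r$.

Volumes and uniform distributions refer to the measure $(\det X)^{-(n+1)/2}dX$. It is invariant under congruences, so all balls of radius $r$ have the same volume $v(r)$. In the coordinates $X=U\operatorname{diag}(e^{s})U^\top$, with Haar measure $dU$, it is proportional to [16, Chapter 3]
$$\prod_{i<j}2\sinh\frac{s_j-s_i}2\,ds\,dU=e^{\Gamma(s)-W(s)}\,ds\,dU,\tag{2}$$
where
$$\Gamma(s)=\frac12\sum_{i<j}(s_j-s_i),\qquad W(s)=\sum_{i<j}K(s_j-s_i),\qquad K(x)=-\ln(1-e^{-x}).$$
The function $K$ is positive and decreasing, with integral $\pi^2/6$. Hence, for $c>0$,
$$\sum_{i<j}K\bigl(c(j-i)/n\bigr)\le2n^2/c\le4N/c.\tag{3}$$

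**Lemma 2.** *For $0<r\le R$,*
$$e^{(R-r)\lfloor n^2/4\rfloor}\le v(R)/v(r)\le(R/r)^Ne^{(R-r)\lfloor n^2/4\rfloor}.$$

*Proof.* Consider $\mathcal B(I,r)$. Move the lowest $\lfloor n/2\rfloor$ entries of $s$ down by $R-r$, and the others up by $R-r$. This adds $(R-r)\lfloor n^2/4\rfloor$ to $\Gamma$ and does not increase $W$, which gives the lower bound.

For the upper bound, multiply $s$ by $c=R/r$. Use $1-e^{-cx}\le c(1-e^{-x})$ and $\Gamma(s)=\frac12\sum_ii(n-i)(s_{i+1}-s_i)\le r\lfloor n^2/4\rfloor$. ∎

## 3 Mixed precision preconditioners

### 3.1 Preconditioners for PINVIT

The standard volume argument for covering numbers shows how far the precision in [1, Lemma 3] can be reduced.

**Theorem 3.** *Let $1/2\le\gamma<1$ and $\kappa'=\kappa(1-\gamma)/(1+\gamma)\ge1$. Let $b$ be the least cost of a format that achieves (1) for all $A$ with $I\preceq A\preceq\kappa I$. Then*
$$0\le b-\frac{\lfloor n^2/4\rfloor}{n(n+1)}\log_2\kappa'\le1+\log_2(3+2\ln\kappa').$$

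*Proof.* Put $R=L/2$ and $r=\operatorname{artanh}\gamma>1/2$, so that $R-r=\frac12\ln\kappa'$. Condition (1) says that $A\in\mathcal B(\sqrt{1-\gamma^2}\,T^{-1},r)$. We must therefore cover $\mathcal B(\sqrt\kappa I,R)$ by balls of radius $r$, which takes at least $v(R)/v(r)$ balls.

Conversely, each point of the large ball is within distance $r-1/2$ of the concentric ball of radius $R-r+1/2$. A maximal $1/2$-separated subset of the latter supplies the centers of a cover. It has at most $v(R-r+3/4)/v(1/4)$ elements. Now apply Lemma 2. ∎

### 3.2 Clustering the spectrum

LOBPCG does not need (1). We first bound the degree of a polynomial that is small on narrow clusters.

**Lemma 4.** *Let $w\ge1$, and split the points $\sigma_1<\dots<\sigma_r$ into $J$ consecutive batches. Suppose that batch $j$ has at most $r_j$ points, and that its first point is within $\Lambda_j$ of the first point of the next batch (of $\sigma_r$, if $j=J$). Suppose also that $1\le Q_j\le r_j$ and $r_j\Lambda_j\le wQ_j^2$.*

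*Let $\mathcal S$ consist of the intervals $|s-\sigma_i|\le e^{-w}/2$ and at most one extra point between any two consecutive intervals. Then some polynomial with $p(0)=1$ and $\deg p\le3\prod_jr_je^{Q_j}$ satisfies $|p(e^s)|\le e^{-w}$ on $\mathcal S$.*

*Proof.* Define recursively
$$\Phi_i=\sum_{l<i}n_l(\sigma_i-\sigma_l),\qquad n_i=2+\lceil\Phi_i/w\rceil.$$
In the variable $s$, put $n_i-1$ zeros at the right endpoint of interval $i$, and one zero at the extra point following it, if there is one.

On interval $i$, a zero $\zeta$ associated with the index $l$ contributes a factor $|1-e^{s-\zeta}|\le\max\{1,e^{\sigma_i-\sigma_l}\}$. The zeros at the endpoint of interval $i$ contribute at most $e^{-w}$ each. Thus $\ln|p|\le\Phi_i-(n_i-1)w\le-w$.

Put $y_i=3+\Phi_i/w$ and $d_i=n_1+\dots+n_i$. Then $(y_1,d_0)=(3,0)$ and
$$d_i\le d_{i-1}+y_i,\qquad y_{i+1}=y_i+d_i(\sigma_{i+1}-\sigma_i)/w.$$
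Within batch $j$, use the coordinates $(y,ad)$ with $a=Q_j/r_j$. The two updates are dominated by shears with parameters $a$ and $(\sigma_{i+1}-\sigma_i)/(aw)$. A shear with parameter $c\ge0$ has spectral norm $e^{\operatorname{arsinh}(c/2)}\le e^{c/2}$. The product over the batch therefore has norm at most
$$\exp\Bigl(\frac{r_ja}2+\frac{\Lambda_j}{2aw}\Bigr)\le e^{Q_j}.$$
Returning to the coordinates $(y,d)$ costs a factor of at most $1/a\le r_j$. ∎

Next we create the clusters. Fix $\delta\ge0$, $w\ge1$ and $m$. Consider a matrix $H=U\operatorname{diag}(e^g)U^\top\in\mathcal B(I,w)$, where $g=s(H)$, and a partition of $\{1,\dots,n\}$ into intervals $\mathcal C$, called clusters. Call this pair *admissible* if $g$ varies by at most $\delta$ on each cluster and $\sum_{\mathcal C}|\mathcal C|(|\mathcal C|+1)/2\le m$. The last sum is the classical number of conditions for prescribing multiple eigenvalues [17].

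For $i\in\mathcal C$, set
$$\sigma_i=g_{\min\mathcal C}+\frac{\min\mathcal C+\max\mathcal C}{2n}.$$
Then
$$\sigma_j-\sigma_i\ge(j-i)/(2n)\quad\text{for $i<j$ in different clusters}.\tag{4}$$
The matrix $T_*=U\operatorname{diag}(e^{\sigma-g})U^\top$ lies in $\mathcal B(I,\delta+1)$ and satisfies $s(T_*H)=\sigma$. We look for a cheaply stored $T$ with
$$\|s(TH)-\sigma\|_\infty\le e^{-w}/2.\tag{5}$$

**Lemma 5.** *(a) Some format with $b\ln2\le(m+1)w/N+C(1+\delta)$ achieves (5) for every admissible pair.*

*(b) For every admissible pair, (5) is achieved by some $T=(GG^\top)^{-1}$ with $G$ lower triangular. The entries of $G$ are binary fixed-point numbers of $C(\delta+\ln n)$ digits, except that at most $m$ entries carry $\lceil w/\ln2\rceil$ further digits.*

*Proof.* (a) Fix an admissible pair, and put $\epsilon=e^{-w}/6$ and $X_*=H^{1/2}T_*H^{1/2}$. On $\mathcal B(X_*,1)$, keep the eigenvectors and replace $s$ by $s'=\sigma+\epsilon(s-\sigma)$. The image lies in $\mathcal B(X_*,2)$, and $\|s'-\sigma\|_\infty\le\epsilon$.

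In (2), we have $ds'=\epsilon^nds$, and $\Gamma$ drops by at most $N$. A pair of indices within a cluster raises $W$ by at most $\ln(1/\epsilon)$. By (3) and (4), all other pairs contribute at most $16N$ to $W(s')$. The image therefore has volume at least $e^{-mw-CN}v(1)$.

The congruence $X\mapsto H^{-1/2}XH^{-1/2}$ maps the image into $\mathcal B(T_*,2)\subset\mathcal B(I,\delta+3)$. By Lemma 2, a uniform $T\in\mathcal B(I,\delta+3)$ thus satisfies $\|s(TH)-\sigma\|_\infty\le\epsilon$ with probability at least
$$\pi_0=e^{-mw-CN(1+\delta)}.$$

For each partition, choose a maximal $\epsilon$-separated set of matrices admissible with it. By Lemma 2, this gives at most $e^{CNw}$ pairs in total. By the union bound, some collection of $\lceil CNw/\pi_0\rceil$ independent samples serves all of them. Passing to an arbitrary admissible pair changes both $s(TH)$ and $\sigma$ by at most $\epsilon$, which gives (5).

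(b) Put $Z=2ne^\delta$, and let $T_*^{-1}=G_*G_*^\top$ be the Cholesky factorization. Then $\|G_*^{\pm1}\|_2\le Z$. Write $G=G_*+Y$, and identify the lower triangular matrix $Y$ with a vector in $\mathbb R^N$. The eigenvalues of $TH$ are those of the pencil $(\Sigma,I+E)$, where
$$\Sigma=\operatorname{diag}(e^\sigma),\qquad E=U^\top T_*^{1/2}(G_*Y^\top+YG_*^\top+YY^\top)T_*^{1/2}U.$$

Let $\sigma_{\mathcal C}$ be the value of $\sigma$ on $\mathcal C$. The diagonal matrix $I-e^{-\sigma_{\mathcal C}}\Sigma$ vanishes on $\mathcal C$. By (4), its other diagonal entries have modulus at least $1/(4n)$. For $\|E\|_2\le1/(8n)$, the Schur complement $F_{\mathcal C}$ of $I+E-e^{-\sigma_{\mathcal C}}\Sigma$ on the block $\mathcal C$ therefore exists, and
$$\|F_{\mathcal C}-E_{\mathcal C\mathcal C}\|_2\le8n\|E\|_2^2.$$
If all $F_{\mathcal C}$ vanish, then $s(TH)=\sigma$.

These are $m'\le m$ scalar equations $\mathcal LY+R(Y)=0$. Here $\mathcal L$ is linear, $R$ is continuous, and $\|R(Y)\|\le Z^c\|Y\|^2$ for $\|Y\|\le Z^{-c}$, with an absolute constant $c$.

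After enlarging $c$, the map $\mathcal L$ has a right inverse of norm at most $Z^c$. Indeed, for symmetric $S$, the equation $G_*Y^\top+YG_*^\top=S$ is solved by taking $G_*^{-1}Y$ to be the lower triangle of $G_*^{-1}SG_*^{-\top}$ with its diagonal halved.

Following the maximal volume principle [18], select $m'$ columns of $\mathcal L$ that form a matrix $\mathcal L_1$ with largest absolute determinant. By Cramer's rule, the entries of $\mathcal L_1^{-1}\mathcal L$ have modulus at most one. Hence $\|\mathcal L_1^{-1}\mathcal L\|_2\le N$ and $\|\mathcal L_1^{-1}\|_2\le NZ^c$.

Let $\eta$ be the largest power of two not exceeding $1/(9N^2nZ^{2c})$. Round the unselected entries of $G_*$ to multiples of $\eta$. The resulting change $Y_0$ has norm at most $n\eta$. For $y$ supported on the selected entries, the map
$$y\mapsto-\mathcal L_1^{-1}\bigl(\mathcal LY_0+R(Y_0+y)\bigr)$$
sends the ball $\|y\|\le2Nn\eta$ into itself. By Brouwer's theorem it has a fixed point, at which $s(TH)=\sigma$. Rounding the selected entries with accuracy $e^{-w}Z^{-C}$ gives (5). ∎

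### 3.3 The resulting format

For fixed $\ell=(\ell_1,\dots,\ell_J)\ge0$, put
$$\Theta(\ell)=J^{-2}\Bigl(\sum_j\ell_j^{1/3}\Bigr)^3,\qquad\mathcal I_j=\{i:(j-1)n/J<i\le jn/J\}.$$
Let $H_A=A-\lambda_1I+(\lambda_2-\lambda_1)x_*x_*^\top$, where $x_*$ is a unit eigenvector for $\lambda_1$.

**Proposition 6.** *Let all $\ell_j>0$, $L\ge q^2$ and $n\ge k\ge C$, with constants depending on $\ell$. Suppose that every $A\in\mathcal A$ has $H_A\in\mathcal B(I,L+1)$, and that $s(H_A)$ rises by at most $\ell_jL$ between the first indices of $\mathcal I_j$ and $\mathcal I_{j+1}$ (across $\mathcal I_J$, if $j=J$). Then*
$$b_k(\mathcal A)\ln2\le\Bigl(1+C\frac{\ln q}q\Bigr)\frac{\Theta(\ell)L}{q^2}+C.$$
*With $C\ln n$ further bits per entry, the triangular factors of Lemma 5(b) suffice.*

*Proof.* Put $q'=q-5J\ln q$, $w=q^2L$, $\delta=L/q^3$ and
$$Q_j=\frac{q'\ell_j^{1/3}}{\sum_l\ell_l^{1/3}},\qquad\Lambda_j=\ell_jL+1,\qquad r_j=\Bigl\lfloor\frac{wQ_j^2}{\Lambda_j}\Bigr\rfloor\asymp q^4.$$
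Cut $\mathcal I_j$ into $r_j-\lceil\ell_jq^3\rceil$ nearly equal intervals. At most $\lceil\ell_jq^3\rceil$ further cuts reduce the variation of $s(H_A)$ on each interval to $\delta$. The resulting pair is admissible for an $m$ that is independent of $A$ and satisfies
$$\frac{(m+1)w}N\le\Bigl(1+\frac Cq\Bigr)\sum_j\frac w{J^2r_j}\le\Bigl(1+\frac Cq\Bigr)\frac{\Theta(\ell)L}{q'^2}.$$
Lemma 5 now gives (5) at the stated costs. In part (b), one more bit per entry marks the long entries.

The matrix $A-\lambda_1I$ is a rank-one downdate of $H_A$, so the nonzero eigenvalues of $T(A-\lambda_1I)$ interlace the eigenvalues of $TH_A$. Their logarithms therefore lie in a set $\mathcal S$ as in Lemma 4, built from the distinct values of $\sigma$. That lemma gives a polynomial of degree at most $Cq^{4J}e^{q'}\le k$. By Lemma 1, $\omega_k\le e^{-w}\le1/2$. ∎

## 4 Convergence with limited storage

We show that every format leaves some matrix whose preconditioned spectra all have small energy. We then show that small energy forces a large polynomial degree.

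### 4.1 A matrix that defeats a format

The first lemma also follows from the Gindikin–Karpelevich formula [19, Chapter IV]. We give a direct proof.

**Lemma 7.** *Let $U$ be a Haar distributed orthogonal matrix with leading $r\times r$ blocks $U_r$. For $0<\alpha<1$,*
$$\mathbb E\prod_{r<n}|\det U_r|^{-\alpha}\le(1-\alpha)^{-N}.$$

*Proof.* Let $U$ be the orthogonal QR factor of a standard Gaussian matrix. Let $\Delta_{m,r}$ be the Gram determinant of the leading $m\times r$ block of that Gaussian matrix. Since $(\det U_r)^2=\Delta_{r,r}/\Delta_{n,r}$,
$$\prod_{r<n}(\det U_r)^2=\prod_{m=2}^n\Pi_m,\qquad\Pi_m=\prod_{r<m}\frac{\Delta_{m-1,r}}{\Delta_{m,r}}.$$
The QR factors $U^{(m)}$ and $R^{(m)}$ of the leading $m\times m$ block are independent, and $U^{(m)}$ is Haar distributed. The variables $\Pi_2,\dots,\Pi_m$ depend only on $U^{(m)}$, while $\Pi_{m+1}$ depends only on $R^{(m)}$ and row $m+1$. Thus the $\Pi_m$ are independent.

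If $\xi$ is the last row of $U^{(m)}$, then
$$\Delta_{m-1,r}/\Delta_{m,r}=\xi_{r+1}^2+\dots+\xi_m^2=\beta_1\cdots\beta_r,$$
with independent $\beta_j\sim\operatorname{Beta}(\frac{m-j}2,\frac12)$. Hence $\Pi_m^{1/2}=\prod_{j<m}\beta_j^{(m-j)/2}$.

The law $\operatorname{Beta}(a,\frac12)$ stochastically dominates $\operatorname{Beta}(a,1)$, because the ratio of their densities increases. The $a$th power of a $\operatorname{Beta}(a,1)$ variable is uniform on $[0,1]$. So each of the $n(n-1)/2$ factors has $(-\alpha)$th moment at most $1/(1-\alpha)$. ∎

**Lemma 8.** *Let $\mathcal T$ have cost $b$, and let $g\in\mathbb R^n$ be nondecreasing. There is a positive definite $H$ with $\|s(H)-g\|_\infty\le1$ such that, for every $T\in\mathcal T$, the vectors $s=s(TH)$ and $f=s(T)-\mathbf 1$ satisfy*
$$D_i:=\sum_{l\le i}(s_l-g_l-f_l)\ge0,\qquad\frac12\sum_{i=1}^nD_i+W(s)\le N\bigl(b\ln2+\ln(2+b)+C\bigr).$$

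*Proof.* Let $H_0=U\operatorname{diag}(e^g)U^\top$ with $U$ Haar distributed, and draw $H$ uniformly from $\mathcal B(H_0,1)$. Fix $T$, and let $D_i^0$ be the partial sums of $s(TH_0)-g-s(T)$. Then $D_n^0=0$.

Order the eigenbases of $T$ and $H_0$ by decreasing eigenvalues, and let $U'$ be the Haar distributed matrix relating them. The product of the $r$ largest singular values of $T^{1/2}H_0^{1/2}$ is at most the product of the corresponding quantities for the two factors. It is at least the modulus of the leading $r\times r$ minor in these bases. Therefore
$$0\le D^0_{n-r}\le-2\ln|\det U'_r|.$$
Since $\|s(TH)-s(TH_0)\|_\infty\le1$, we also have $D_i^0\le D_i\le D_i^0+2i$.

Given $H_0$, the matrix $T^{1/2}HT^{1/2}$ is uniform on a ball of radius one. The shift $s_i'=s_i+i/n$, with eigenvectors fixed, maps this ball into the concentric ball of radius two. It increases $\Gamma$, and $W(s')\le4N$ by (3). From (2) and Lemma 2 we obtain
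$$\mathbb E[e^{W(s)}\mid H_0]\le e^{4N}v(2)/v(1)\le e^{6N}.$$

Put $Y_T=\frac12\sum D_i+W(s)$. Lemma 7 yields
$$\mathbb E\sum_{T\in\mathcal T}e^{\alpha Y_T}\le2^{bN}e^{7N}(1-\alpha)^{-N}.$$
Take $1-\alpha=1/(2+b)$, and choose an outcome for which the sum does not exceed its mean. ∎

### 4.2 Energy and polynomial degree

For $0<y_1<\dots<y_m<\Lambda$, define
$$\mathcal E(y)=\frac1{m\Lambda}\sum_i(y_i-c_i)^2+\frac2{m^2}W(y),\qquad c_i=\frac{\Lambda(i-1/2)}m.$$
The following isotonic regression removes the unknown spectrum of the preconditioner.

**Lemma 9.** *Let $s_1<\dots<s_m$. Suppose that $D_i-D_{i-1}=s_i-c_i-f_i$, where $f$ is nondecreasing and $D_0,\dots,D_m\ge0$. Then there are $0<y_1<\dots<y_m<\Lambda$ with $y_{i+1}-y_i\le s_{i+1}-s_i$ and*
$$\frac{m^2}2\mathcal E(y)\le\frac12\sum_{i=1}^{m-1}D_i+W(s)+\frac{4m^2}\Lambda.$$

*Proof.* Let $S_i=\sum_{l\le i}(s_l-c_l)$ for $0\le i\le m$. Let $\check S$ be its greatest convex minorant, and put $d=S-\check S$. Since $S-D$ is a convex minorant, we have $0\le d_i\le D_i$. Also $d_0=d_m=0$. Define
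$$y_i=c_i+d_i-d_{i-1}=s_i-(\check S_i-\check S_{i-1}).$$
Then $y_{i+1}-y_i\le s_{i+1}-s_i$, with equality if $d_i>0$. If $d_i=0$, then $y_i\le c_i<c_{i+1}\le y_{i+1}$. So $y$ is increasing, with $y_1\ge c_1$ and $y_m\le c_m$. Summation by parts gives
$$\sum_i(y_i-c_i)^2=\sum_{i=1}^{m-1}d_i\Bigl(\frac\Lambda m-(y_{i+1}-y_i)\Bigr)\le\frac\Lambda m\sum_{i=1}^{m-1}D_i.$$

For $i<j$, either $y_j-y_i=s_j-s_i$, or $d_l=0$ for some $i\le l<j$. In the second case $y_j$ is at least the mean of $y_{l+1},\dots,y_j$, which is at least $(c_{l+1}+c_j)/2$. Similarly $y_i\le(c_i+c_l)/2$. Hence $y_j-y_i\ge\Lambda(j-i)/(2m)$. By (3), these pairs contribute at most $4m^2/\Lambda$ to $W(y)$. ∎

The sharp constant comes from the next inequality.

**Lemma 10.** *Let $p(z)=\prod_l(1-ze^{-\zeta_l})$ have real $\zeta_l$ and degree between $1$ and $k$, and put $M(s)=\ln p(-e^s)$. Let $0<y_1<\dots<y_m<\Lambda\le L'$ satisfy $|p(e^{y_i})|\le1/2$ and $|y_i-\zeta_l|\le L'$ for all $i,l$. Suppose that*
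$$Q\ge Q_0,\qquad\Lambda\ge Q^2,\qquad M(y_m)\le e^QM(y_1+2\Lambda/Q),$$
*where $Q_0$ is a sufficiently large absolute constant. Then*
$$\mathcal E(y)\ge\frac\Lambda{(Q+C\ln Q)^2}-C\Bigl(1+\frac{kL'}m\Bigr).$$

*Proof.* *Step 1: a Dirichlet integral.* Write $z=e^{s+\mathrm i\theta}$, and put $\Psi=\max\{0,\ln|p|\}$ and $\eta=e^{-k(L'+2)}$. On the circle $|z-e^{y_i}|=\eta e^{y_i}$,
$$|p(z)-p(e^{y_i})|\le k\eta e^{L'}(3e^{L'})^{k-1}\le1/2,$$
so $\Psi$ vanishes there. Let $\mu$ be the average of the uniform probability measures on these $m$ circles. Let $\mu_0$ be the law of $z$ for $(s,\theta)$ uniform on $[0,\Lambda]\times[0,2\pi]$.

Let $V$ be the logarithmic potential of $\mu_0-\mu$, and write $\mathcal D(\phi)=\frac1{2\pi}\int|\nabla\phi|^2$. For a compactly supported signed measure of total mass zero and finite energy, the logarithmic energy equals $\mathcal D$ of its potential [20, Chapter I].

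By superharmonicity, the mutual energy of circles $i\ne j$ is at most that of their centers, which is $K(|y_i-y_j|)-\max\{y_i,y_j\}$. The energy of circle $i$ is $\ln(1/\eta)-y_i$. The potential of $\mu_0$ is $-\Lambda^{-1}\int_0^\Lambda\max\{s,s'\}ds'$, and $|s-y_i|\le2\eta$ on circle $i$.

Let $F$ be the distribution function of the empirical measure of $y$ minus the uniform measure on $[0,\Lambda]$. Direct integration gives
$$-\iint\max\{s,s'\}\,dF(s)\,dF(s')=\int F^2ds=\frac1{m\Lambda}\sum_i(y_i-c_i)^2+\frac\Lambda{12m^2}.$$
Consequently,
$$\mathcal D(V)\le\mathcal E(y)+C(1+kL'/m).\tag{6}$$
If $\phi$ is Lipschitz and constant outside a compact set, then $-\Delta V=2\pi(\mu_0-\mu)$ and $\mathcal D(V-\phi/Q)\ge0$ imply
$$\mathcal D(V)\ge\frac2Q\int\phi\,d(\mu_0-\mu)-\frac{\mathcal D(\phi)}{Q^2}.\tag{7}$$

*Step 2: the test function.* Put $a=y_1+2\Lambda/Q$ and $\delta=1-(y_m-y_1)/\Lambda$. Take $\phi=\Psi\chi+\phi_0$, where
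$$\chi(s)=\int_{[s,\infty)\cap[a,y_m]}\frac{ds'}{M(s')}.$$
The function $\phi_0(s)$ is the distance from $s$ to $[y_1,y_m]$ for $0\le s\le\Lambda$, and is continued by constants on both sides.

The measure $\Delta\Psi$ is carried by $\{|p|=1\}$, where $\Psi=0$. Hence $\int\nabla\Psi\cdot\nabla(\Psi\chi^2)=0$. Since $\max_\theta\Psi=M(s)$, it follows that
$$\mathcal D(\Psi\chi)=\frac1{2\pi}\iint\Psi^2\chi'^2\,ds\,d\theta\le(1-\delta)\Lambda.$$
Also $\mathcal D(\phi_0)=\delta\Lambda$.

The circular mean $\bar\Psi(s)$ of the subharmonic function $\Psi$ is nondecreasing. Moreover, $\chi$ is a nonnegative constant where $\phi_0'<0$, and vanishes where $\phi_0'>0$. So the cross term is nonpositive, and
$$\mathcal D(\phi)\le\Lambda,\qquad\int\phi\,d\mu\le2\eta,\qquad\int\phi_0\,d\mu_0\ge\delta^2\Lambda/4.\tag{8}$$

*Step 3: the main term.* We claim that
$$\int\Psi\chi\,d\mu_0\ge\frac\Lambda Q\Bigl(1-2\delta-C\frac{\ln Q}Q\Bigr).\tag{9}$$
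We may assume $\delta<1/2$. Put $d_1=\ln(2Q+1)$, $d_2=\Lambda\ln Q/Q$ and
$$\Lambda_0=y_m-a-d_2=\Lambda\bigl(1-\delta-O(\ln Q/Q)\bigr)\ge\Lambda/3.$$
The Poisson kernel bound for nonnegative subharmonic functions gives
$$M(s-d_1)\le\frac{e^{d_1}+1}{e^{d_1}-1}\bar\Psi(s)=(1+1/Q)\bar\Psi(s).$$
Substituting $x=s-d_1$ and $s'=x+\xi$, we find
$$(1+1/Q)\Lambda\int\Psi\chi\,d\mu_0\ge\int_{d_1}^{d_2}\int_a^{y_m-\xi}\frac{M(x)}{M(x+\xi)}\,dx\,d\xi.$$

The increasing function $\ln M$ rises by at most $Q$ on $[a,y_m]$. Hence
$$\int_a^{y_m-\xi}\ln\frac{M(x+\xi)}{M(x)}\,dx\le\xi Q.$$
By Jensen's inequality, the inner integral is at least $\Lambda_0e^{-\xi Q/\Lambda_0}$. The double integral is therefore at least
$$\frac{\Lambda_0^2}Q\bigl(e^{-d_1Q/\Lambda_0}-e^{-d_2Q/\Lambda_0}\bigr)\ge\frac{\Lambda_0^2}Q\Bigl(1-\frac{3d_1+1}Q\Bigr),$$
where we used $\Lambda\ge Q^2$. This proves (9).

Inserting (8) and (9) into (7) gives
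$$\mathcal D(V)\ge\frac\Lambda{Q^2}\Bigl(1-4\delta+\frac{Q\delta^2}2-C\frac{\ln Q}Q\Bigr)-1.$$
Since $Q\delta^2/2-4\delta\ge-8/Q$, the lemma follows from (6). ∎

### 4.3 The lower bound

**Proposition 11.** *Fix $\ell\ge0$ with $\ell\ne0$, and let constants depend on $\ell$. Let $k\ge C$, $n\ge kq^3/2$, and $\ell_jL\ge4q^2$ whenever $\ell_j>0$. Let $g$ be nondecreasing, with consecutive differences at least $\ell_jL/|\mathcal I_j|$ inside $\mathcal I_j$.*

*Suppose that for every $H$ with $\|s(H)-g\|_\infty\le1$ there are $T\in\mathcal T$ and a polynomial with $\deg p\le k$, $p(0)=1$ and $|p|\le1/2$ on the spectrum of $TH$. Then the cost $b$ of $\mathcal T$ satisfies*
$$b\ln2+\ln(2+b)+C\ge\Bigl(1-C\frac{\ln q}q\Bigr)\frac{\Theta(\ell)L}{q^2}.$$

*Proof.* Take $H$ from Lemma 8, with its $T$ and $p$, and put $s=s(TH)$. The $s_i$ are distinct because $W(s)$ is finite.

Write $p(z)=\prod_l(1-\xi_lz)$. Replacing each $\xi_l$ by the nearest point of $[e^{-s_n},e^{-s_1}]$ does not increase any $|p(e^{s_i})|$. So we may assume that the zeros are $e^{\zeta_l}$ with $\zeta_l\in[s_1,s_n]$.

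From now on, $j$ ranges over the indices with $\ell_j>0$. Apply Lemma 9 on $\mathcal I_j$ with $\Lambda_j=\ell_jL$, using the nondecreasing vector $f+g-c$ in place of $f$. By Lemma 8, the resulting vectors $y^{(j)}$ satisfy
$$\sum_j\frac{|\mathcal I_j|^2}{2N}\mathcal E(y^{(j)})\le b\ln2+\ln(2+b)+C.\tag{10}$$

Define a piecewise linear map $\tau$ on $[s_1,s_n]$ with $\tau(s_1)=0$ as follows. Between consecutive points of one of these batches, it has the increments of $y^{(j)}$. Elsewhere it is constant. Then $\tau$ is nondecreasing and $1$-Lipschitz, with values in $[0,L']$, where $L'=\sum_j\Lambda_j$.

Replace every $\zeta_l$ by $\tau(\zeta_l)$. Since $|1-e^x|$ decreases as $x$ moves toward zero, the new polynomial satisfies $|p(e^{\tau(s_i)})|\le1/2$.

In particular $|p(1)|\le1/2$. Thus $p$ has a zero in $[1,2k]$, for otherwise $p(1)>(1-1/(2k))^k\ge1/2$. With $a_0=\min_j\Lambda_j/q\ge4q$, this gives
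$$M(a_0)\ge a_0-\ln(2k)\ge a_0/2,\qquad M(L')\le k(L'+1).$$
Hence $\ln M$ rises by at most $q+\ln(Cq)$ on $[a_0,L']$.

Let $Q_j$ be $Q_0$ plus the rise of $\ln M$ on $[\tau(s_{\min\mathcal I_j})+a_0,\ \tau(s_{\max\mathcal I_j})]$, counted as zero if this interval is empty. These intervals are disjoint, so
$$\sum_jQ_j\le q+C\ln q\le2q.$$
In particular, $2\Lambda_j/Q_j\ge a_0$ and $\Lambda_j\ge Q_j^2$. After a translation of the logarithmic variable, Lemma 10 applies to each $y^{(j)}$. Using $kL'/|\mathcal I_j|\le CL/q^3$ and Hölder's inequality, we obtain
$$\sum_j\mathcal E(y^{(j)})+C\Bigl(1+\frac L{q^3}\Bigr)\ge\sum_j\frac{\Lambda_j}{(Q_j+C\ln q)^2}\ge\frac{\bigl(\sum_j\Lambda_j^{1/3}\bigr)^3}{(q+C\ln q)^2}.$$
Combine this with (10) and $|\mathcal I_j|^2/(2N)=J^{-2}(1+O(1/n))$. ∎

## 5 Optimal storage

Let $\mathcal A(n,\kappa)$ be the class of real symmetric $n\times n$ matrices with $\lambda_1=1$, $\lambda_2\ge2$ and $\lambda_n\le\kappa$. The gap condition ensures that slow convergence is due to the preconditioner.

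**Theorem 12.** *Let $\kappa\ge2$, $k\ge C$ and $n\ge k\ln^3k$. Put $\beta=\log_2\kappa/\ln^2k$. Then*
$$\Bigl(1-C\frac{\ln\ln k}{\ln k}\Bigr)\beta-\log_2(2+\beta)-C\le b_k(\mathcal A(n,\kappa))\le\Bigl(1+C\frac{\ln\ln k}{\ln k}\Bigr)\beta+C.$$
*Triangular factors with entries of two lengths attain the upper bound with $C\ln n$ further bits per entry.*

*Proof.* The upper bounds are Proposition 6 with $J=\ell_1=1$, after increasing $L$ to $q^2$ if necessary.

The lower bound is trivial if $L<4q^2+3$. Otherwise, let $g\in\mathbb R^{n-1}$ be equally spaced from $1$ to $L-2$. For $\|s(H)-g\|_\infty\le1$, the matrix $A=\operatorname{diag}(1,I+H)$ belongs to $\mathcal A(n,\kappa)$.

The nonzero eigenvalues of $T(A-I)$ are those of $T_{22}H$, where $T_{22}$ is the trailing principal block of $T$. These blocks form a format of cost at most $b(n+1)/(n-1)$. By Lemma 1, Proposition 11 applies with order $n-1$, with $J=\ell_1=1$, and with $L-3$ in place of $L$. It gives the claim if $b\le\beta$, and there is nothing to prove otherwise. ∎

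**Corollary 13.** *Let $u=2^{-b}$ and $\kappa=u^{-t}$, with $t$ sufficiently large and $e^{2\sqrt t}\le n\le1/u$. The least $k$ with $b_k(\mathcal A(n,\kappa))\le b$ satisfies*
$$t^{-C}e^{\sqrt t}\le k\le t^Ce^{\sqrt t}.$$

*Proof.* Take $k=\lceil t^{\pm c}e^{\sqrt t}\rceil$. Then $\beta/b=1\mp(2c+o(1))\ln t/\sqrt t$. Since $b\ge\sqrt t$, all error terms in Theorem 12 are $O(b\ln t/\sqrt t)$. Choose $c$ large, and use that $b_k$ is nonincreasing in $k$. ∎

*Remark.* The factor $1/2$ plays no special role. At the upper threshold, the proof of Proposition 6 gives $\omega_k\le1/\kappa$. In the other direction, Lemma 1 implies $\omega_{jk}\le\omega_k^j$. After enlarging $C$, every format of cost $b$ therefore leaves a matrix for which all its members give $\omega_k\ge1-1/t$ below the lower threshold.

For a nondecreasing profile $h:[0,1]\to[0,1]$, let $\mathcal A_h(n,\kappa)$ consist of the real symmetric matrices with $\lambda_1=1$ and
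$$|\ln(\lambda_i-1)-h(i/n)\ln\kappa|\le1,\qquad2\le i\le n.$$

**Theorem 14.** *Let $h$ be fixed, nonconstant, continuous on $[0,1]$ and continuously differentiable on $(0,1)$. If $k\to\infty$, $\ln\kappa/\ln^2k\to\infty$ and $n\ge k\ln^3k$, then*
$$b_k(\mathcal A_h(n,\kappa))=(1+o(1))\Bigl(\int_0^1h'(x)^{1/3}dx\Bigr)^3\frac{\log_2\kappa}{\ln^2k}.$$
*Triangular factors with entries of two lengths attain this cost with $O(\ln n)$ further bits per entry.*

*Proof.* Fix $J$ and $0<\epsilon<1$. For sufficiently large parameters, Proposition 6 applies with
$$\ell_j=h(j/J)-h((j-1)/J)+\epsilon.$$
The coefficient of $\ln n$ in Lemma 5(b) does not depend on $J$ or $\epsilon$.

For the lower bound, embed $H$ as in Theorem 12, with $g_i=Lh((i+1)/n)$. For large $J$ and sufficiently large parameters, Proposition 11 applies with $\ell_1=\ell_J=0$ and
$$\ell_j=\frac{1-\epsilon}J\min_{[(j-1)/J,\,j/J]}h',\qquad1<j<J.$$

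The additive terms in both propositions are negligible because $L/q^2\to\infty$. Now let $\epsilon\to0$ and then $J\to\infty$. For the first choice of $\ell$, we have $\Theta(\ell)\to(\int h'^{1/3})^3$, since the cell averages of $h'$ converge in $L^1$. For the second choice, Fatou's lemma shows that $\liminf\Theta(\ell)$ is at least this value. ∎

*Remark.* By Hölder's inequality, the constant in Theorem 14 is at most one, with equality only for $h(x)=x$. Geometric spectra are thus the hardest profiles for LOBPCG. Decay of the form $\exp(-cj^{1/d})$, counted from the largest eigenvalue, corresponds to $h(x)=1-(1-x)^{1/d}$ and gives the constant $27d^2/(2d+1)^3$.

## 6 Conclusion

Measured by storage, the precision requirement of [1, Lemma 3] can be reduced by an asymptotic factor of four in its dependence on $\kappa$, and no more, as long as (1) is required. Single-vector LOBPCG can use far cheaper preconditioners. For $\kappa=u^{-t}$, in the range of Corollary 13, its optimal local iteration count is $e^{\sqrt t}t^{O(1)}$.

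The lower bounds hold even if a fixed preconditioner is computed and applied without rounding errors. The matching constructions use spectral information and extremely narrow clusters, so they establish sharpness and are not proposed as practical algorithms. Finite working precision, iteration-dependent preconditioners and sparse matrix classes are not covered.

## References

1. D. Kressner, Y. Ma, M. Shao. A mixed precision LOBPCG algorithm. arXiv:2302.12528.
2. A. V. Knyazev. Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. *SIAM J. Sci. Comput.* 23 (2001).
3. M. E. Argentati, A. V. Knyazev, K. Neymeyr, E. E. Ovtchinnikov, M. Zhou. Convergence theory for preconditioned eigenvalue solvers in a nutshell. *Found. Comput. Math.* 17 (2017).
4. F. Alimisis, D. Kressner, N. Shao, B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665.
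5. T. Bake, E. Carson, Y. Ma. Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm. arXiv:2510.11379.
6. S. V. Kulkarni, J. W. Demmel, L. Grigori. Adaptive precision Cholesky with error guarantees. arXiv:2611.19687.
7. A. Lister, T. Mary, J. Scott. Adaptive precision incomplete matrix factorization. arXiv:2611.28235.
8. A. Abdelfattah et al. A survey of numerical methods utilizing mixed precision arithmetic. arXiv:2007.06674.
9. F. Alimisis, P. Davies, D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. ICML 2021.
10. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48 (1986).
11. T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40 (1998).
12. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT 2022.
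13. C. Musco, C. Musco, A. Sidford. Stability of the Lanczos method for matrix function approximation. SODA 2018.
14. G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108 (1997).
15. A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33 (1979).
16. R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
17. S. Friedland, J. Nocedal, M. L. Overton. The formulation and analysis of numerical methods for inverse eigenvalue problems. *SIAM J. Numer. Anal.* 24 (1987).
18. S. A. Goreinov, E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280 (2001).
19. S. Helgason. *Groups and Geometric Analysis.* Academic Press, 1984.
20. N. S. Landkof. *Foundations of Modern Potential Theory.* Springer, 1972.
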